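\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Finite Length and Sharp Convergence Rates of the Newton Method for Multiobjective Optimization Problems of Interval-Valued Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we study the Newton method of Mondal, Ghosh, and Kim for \emph{multiobjective interval optimization problems} (MIOPs). Those authors showed that its accumulation points are Pareto critical and asked for its rate of convergence. Assuming positive definiteness only of the midpoints of the interval Hessians, we prove that a sequence of iterates with an accumulation point has finite length, and hence converges. The stopping test with tolerance $\epsilon$ is met after $o(\epsilon^{-1/2})$ iterations, and the exponent $1/2$ is optimal. We next prove linear convergence when the interval Hessians are strictly positive definite at the limit. Without strictness, the convergence can be arbitrarily slow, even for smooth and strongly convex boundary functions. Finally, we give an explicit and attained bound on the local convergence factor. It yields superlinear and quadratic rates when the interval Hessians have zero width at the limit, while a quadratic example shows that these rates fail in general.
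\end{abstract}

\section{Introduction}

When the coefficients of several competing objectives are known only within bounds, each objective becomes an \emph{interval-valued map} (IVM). Its generalized Hukuhara ($gH$) gradient is a box of vectors, and a descent method must move along a direction that is descending for every vector of every box. Such a method can therefore come to rest at a point where the real-valued functions defining the problem still have a common descent direction. This makes its asymptotic behavior different from that of the classical methods.

The objective of this article is to determine that behavior for the Newton method of Mondal, Ghosh, and Kim \cite{MGK}, with no change to the algorithm. We begin with the related work.

\subsection{Literature Survey}

For real-valued objectives, Fliege and Svaiter \cite{FS} introduced the multiobjective steepest descent method. In 2009, Fliege, Gra\~na Drummond, and Svaiter \cite{FGS} proposed the Newton method and proved its superlinear and quadratic convergence under strong convexity. Wang et al.\ \cite{Wang} refined this theory by majorizing functions, and Chen et al.\ \cite{Chen} treated composite objectives. Recently, Wu et al.\ \cite{Wu} obtained a global $o(k^{-2})$ rate for a merit function along a regularized Newton method. In all these Newton settings, convexity makes critical points weakly Pareto optimal. That implication fails for MIOPs (see Example \ref{ex:BK1}).

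For MIOPs, Upadhyay et al.\ \cite{Upadhyay} developed a Newton method based on the sum of the two boundary functions of each objective. Mondal and Ghosh \cite{MG} used the whole $gH$-gradient in a steepest descent method. Subsequently, globally convergent conjugate gradient methods were given in \cite{CG1,CG2}, and Jayswal and Sunidhi \cite{JS} analyzed a proximal gradient method, including a global rate in the nonconvex case. The closest work to ours is \cite{MGK}, whose method uses the $gH$-Hessian as well. Its main result \cite[Theorem 4.1]{MGK} says that all accumulation points are Pareto critical, and that one exists when the initial level set is bounded. Superlinear and quadratic convergence are proposed as an open problem in \cite[Section 7]{MGK}.

Three other lines of work inform our proofs. First, finite length is usually derived from a {\L}ojasiewicz-type inequality \cite{AMA,ABS}. We use no such inequality, but we borrow from this literature the argument that traps the iterates near an accumulation point. Second, the width of a $gH$-gradient acts like dry friction. A fixed friction that is positive in every direction is known to give finite length \cite{AA,Adly}. Here, however, the friction depends on the point and on the objective, and it may vanish in any coordinate. Third, G\"unt\"urk and Thao \cite{GT} proved that unrestricted relaxed projections onto finitely many suitably regular subspaces have trajectories of finite length. Their result suggested our induction over coordinates.

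\subsection{Motivation and Work Done}

Let $\xi(x)\le0$ be the optimal value of the Newton subproblem at $x$. The method stops when $|\xi(x^k)|<\epsilon$. The theorem of \cite{MGK} does not exclude several accumulation points, and it gives no rate. Summing the Armijo inequalities in the standard way gives only $\sum_k|\xi(x^k)|<\infty$, and thus an iteration bound with exponent $1$ in $1/\epsilon$. Our contributions are the following.
\begin{enumerate}
\item[(i)] Under a weaker convexity assumption than that of \cite{MGK}, we prove that the whole sequence converges, has finite length, and satisfies $\sum_k|\xi(x^k)|^{1/2}<\infty$. Hence, the method stops after $o(\epsilon^{-1/2})$ iterations (Theorem \ref{thm:main}).
\item[(ii)] We prove linear convergence when the interval Hessians are strictly positive definite at the limit. No nondegeneracy of gradients or multipliers is needed (Theorem \ref{thm:linear}).
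\item[(iii)] We bound the local convergence factor explicitly and give a sufficient condition for superlinear and quadratic convergence (Theorem \ref{thm:factor}). The bound is attained, so the question of \cite{MGK} has a negative answer under the assumptions made there (Example \ref{ex:linear}).
\item[(iv)] We show that (i) is optimal: $|\xi(x^k)|^{1/2}$ can eventually dominate any prescribed nonincreasing summable sequence (Theorem \ref{thm:slow}).
\end{enumerate}

\subsection{Delineation}

Section \ref{sec:prelim} fixes the notation and assumptions. Section \ref{sec:newton} recalls the method and estimates a single step. Section \ref{sec:conv} contains the convergence theorems, and Section \ref{sec:ex} shows their sharpness. Section \ref{sec:concl} lists some remaining questions.

\section{Preliminaries}\label{sec:prelim}

In this section, we rewrite the interval derivatives in terms of midpoints and radii and state the problem. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_1$ for the $\ell^1$ norm. The absolute value $|\cdot|$ and the positive part $(\cdot)_+$ act entrywise. We put $[n]:=\{1,\dots,n\}$.

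\subsection{Interval Analysis}

The symbols $\oplus$ and $\odot$ denote Moore's interval operations \cite{Moore}, and $\mathbf 0:=[0,0]$. For compact intervals, $[\underline a,\overline a]\preceq[\underline b,\overline b]$ means $\underline a\le\underline b$ and $\overline a\le\overline b$. The relation $\prec$ means $\preceq$ together with $\ne$.

Let $U\subseteq\R^n$ be open, and let $G_i=[\underline G_i,\overline G_i]$, $i\in[m]$, be IVMs on $U$ with twice differentiable boundary functions. Define
\[
c_i:=\tfrac12(\overline G_i+\underline G_i),\quad w_i:=\tfrac12(\overline G_i-\underline G_i),\quad
\rho_i:=|\nabla w_i|,\quad C_i:=\nabla^2c_i,\quad W_i:=|\nabla^2w_i|.
\]

\begin{definition}[$gH$-gradient and $gH$-Hessian, see \cite{MGK}]
Each entry of $\nabla_{gH}G_i$ and of $\nabla^2_{gH}G_i$ is the interval spanned by the corresponding partial derivatives of $\underline G_i$ and $\overline G_i$. That is,
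\[
\nabla_{gH}G_i=[\nabla c_i-\rho_i,\ \nabla c_i+\rho_i],\qquad \nabla_{gH}^2G_i=[C_i-W_i,\ C_i+W_i].
\]
\end{definition}

The upper endpoints of $\nabla_{gH}G_i(x)^\top\odot v$ and $v^\top\odot\nabla^2_{gH}G_i(x)\odot v$ are, respectively,
\[
h_i(x,v):=\nabla c_i(x)^\top v+\rho_i(x)^\top|v|,\qquad Q_i(x,v):=v^\top C_i(x)v+|v|^\top W_i(x)|v|.
\]
The lower endpoints are obtained by changing the sign of the second terms.

\subsection{Multiobjective Interval Optimization Problem}

We consider the MIOP
\begin{equation}\label{MIOP}
\min_{x\in U}\ \big(G_1(x),\dots,G_m(x)\big)^\top
\end{equation}
under two standing assumptions.
\begin{enumerate}
\item[(A1)] The boundary functions are twice differentiable, and all $C_i$ and $W_i$ are continuous on $U$.
\item[(A2)] The matrix $C_i(x)$ is positive definite for all $x\in U$ and $i\in[m]$.
\end{enumerate}
Assumption (A1) expresses existence and continuity of the $gH$-Hessians. In \cite{MGK}, the objectives are locally strongly convex and satisfy
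\begin{equation}\label{PD}
v^\top\odot\nabla^2_{gH}G_i(x)\odot v\succ\mathbf 0\quad\text{for all }v\ne0,\ x\in U,\ i\in[m].
\end{equation}
Taking midpoints in \eqref{PD} gives (A2). Conversely, (A2) does not even require the boundary functions to be convex. We measure the relative width of the Hessians by
\[
\beta(x):=\max_{i\in[m]}\ \max_{v\neq0}\ \frac{|v|^\top W_i(x)|v|}{v^\top C_i(x)v}.
\]
Under (A2), condition \eqref{PD} is equivalent to $\beta\le1$ on $U$. We call the interval Hessians \emph{strictly positive definite} at $x$ if $\beta(x)<1$, i.e., if both endpoints of each interval in \eqref{PD} are positive.

\begin{definition}[Pareto critical point]\label{def:crit}
A point $x\in U$ is Pareto critical for the MIOP \eqref{MIOP} if no $v\in\R^n$ satisfies $h_i(x,v)<0$ for all $i\in[m]$.
\end{definition}

\begin{remark}\label{rem:crit}
By Lemma \ref{lem:dir} below, this is the condition $\xi(x)=0$ that is established in the proof of \cite[Theorem 4.1]{MGK}. The definition in \cite{MGK} is phrased through $\nabla_{gH}G_i(x)^\top\odot v\prec\mathbf0$. There, $\prec$ has to be read as strict at both endpoints, since otherwise Example \ref{ex:linear} would contradict that theorem.
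\end{remark}

Let $\Lambda$ be the unit simplex of $\R^m$. For $\lambda\in\Lambda$, put $c_\lambda:=\sum_i\lambda_ic_i$ and $\rho_\lambda:=\sum_i\lambda_i\rho_i$, with components $\rho_{\lambda,r}$. Define
\[
d_\lambda(x):=\big\|\big(|\nabla c_\lambda(x)|-\rho_\lambda(x)\big)_+\big\|,\qquad d(x):=\min_{\lambda\in\Lambda}d_\lambda(x).
\]
The number $d_\lambda(x)$ is the distance from the origin to the box $\sum_i\lambda_i\nabla_{gH}G_i(x)$, and it is convex in $\lambda$. Hence, $d(x)$ is the distance from the origin to the convex hull $P(x)$ of the boxes $\nabla_{gH}G_i(x)$. Since $\max_ih_i(x,\cdot)$ is the support function of $P(x)$, we have
\begin{equation}\label{support}
\min_{\|v\|\le1}\ \max_{i\in[m]}h_i(x,v)=-d(x).
\end{equation}
In particular, $x$ is Pareto critical if and only if $d(x)=0$.

\section{Newton Method}\label{sec:newton}

In this section, we recall the method of \cite{MGK} and adapt the one-step estimates of \cite{FGS} to it. The line search parameters $\sigma,\eta\in(0,1)$ are fixed throughout.

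Let $S\subset U$ be compact, and write $S_t$ for its closed $t$-neighborhood. By (A1) and (A2), there are $\delta,\mu,L>0$ such that $S_{2\delta}\subset U$ and, for all $i\in[m]$ and $x,y\in S_{2\delta}$,
\begin{gather}
v^\top C_i(x)v\ge\mu\|v\|^2\ \text{ for all }v,\qquad \|C_i(x)\|+\|W_i(x)\|\le L,\label{muL}\\
\|C_i(x)-C_i(y)\|+\|W_i(x)-W_i(y)\|\le(1-\sigma)\mu\quad\text{if }\|x-y\|\le\delta.\label{osc}
\end{gather}
We set $a:=\sigma\mu/2$. Since $\|\nabla^2w_i\|\le\|W_i\|$, the maps $\nabla c_\lambda$ and $\rho_\lambda$ are $L$-Lipschitz on every ball contained in $S_{2\delta}$. Thus, $d_\lambda$ and $d$ are $2L$-Lipschitz on such a ball.

\subsection{Computing Descent Direction}

A Newton direction $v(x)$ is a global minimizer in
\begin{equation}\label{sub}
\xi(x):=\min_{v\in\R^n}\ \max_{i\in[m]}\ \overline g^i_x(v),\qquad \overline g^i_x(v):=h_i(x,v)+\tfrac12Q_i(x,v).
\end{equation}
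By (A2), the objective is coercive, so a minimizer exists. If there are several, any one may be used. Taking $v=0$ shows that $\xi(x)\le0$.

\begin{lemma}\label{lem:dir}
Let $x\in S_{2\delta}$ and $v=v(x)$.
\begin{enumerate}
\item[(i)] For every $u\in\R^n$, there is an $i$ such that $\overline g_x^i(v)=\xi(x)$ and
\[
h_i(x,u)+u^\top C_i(x)v+|u|^\top W_i(x)|v|\ \ge\ \xi(x)+\tfrac12Q_i(x,v).
\]
\item[(ii)] We have $\frac\mu2\|v\|^2\le|\xi(x)|\le\frac L2\|v\|^2$ and $\mu\|v\|\le d(x)\le L\|v\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in(0,1)$, we have $|v+t(u-v)|\le|v|+t(|u|-|v|)$. The entries of $\rho_i$ and $W_i$ are nonnegative, so
\begin{align*}
\overline g^i_x(v+t(u-v))\le\overline g^i_x(v)+t\big[&h_i(x,u)+u^\top C_i(x)v+|u|^\top W_i(x)|v|\\
&-h_i(x,v)-Q_i(x,v)\big]+O(t^2).
\end{align*}
As $v$ is a minimizer, the bracket is nonnegative for some $i$ with $\overline g^i_x(v)=\xi(x)$. For this index, $h_i(x,v)+Q_i(x,v)=\xi(x)+\frac12Q_i(x,v)$. This proves (i).

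Taking $u=0$ in (i) gives an index with $\xi(x)+\frac12Q_i(x,v)\le0$. Taking $u=2v$ gives an index with $\xi(x)+\frac12Q_i(x,v)\ge0$. By \eqref{muL}, the first pair of inequalities in (ii) follows. Further, \eqref{support} and \eqref{muL} give $d(x)^2/(2L)\le|\xi(x)|\le d(x)^2/(2\mu)$, which yields the second pair.
\end{proof}

\subsection{Step Length}

A step length $t$ is acceptable at $x$ if $x+tv(x)\in U$ and
\begin{equation}\label{armijo}
F(x+tv(x))\le F(x)+\sigma t\,\xi(x)\quad\text{for all }F\in\{\underline G_i,\overline G_i: i\in[m]\}.
\end{equation}

\begin{algo}[Newton method of \cite{MGK}]\label{alg}
Choose $x^0\in U$ and $\epsilon>0$, and set $k=0$.
\begin{description}
\item[Step 1.] Compute $v(x^k)$ and $\xi_k:=\xi(x^k)$ from \eqref{sub}.
\item[Step 2.] If $\xi_k>-\epsilon$, stop.
\item[Step 3.] Let $t_k$ be the largest acceptable number in $\{1,\eta,\eta^2,\dots\}$.
\item[Step 4.] Put $s^k:=t_kv(x^k)$ and $x^{k+1}:=x^k+s^k$. Increase $k$ by one and return to Step 1.
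\end{description}
\end{algo}

Let $\Phi:=\sum_ic_i$. The next lemma shows that a short step decreases each $c_i$ by at least the full amount $\rho_i(x^k)^\top|s^k|$. The coefficient $1$ of this term will be essential.

\begin{lemma}\label{lem:step}
Let $x^k\in S_\delta$ and $\xi_k<0$. Then, Step 3 is well defined and $\Phi(x^k)-\Phi(x^{k+1})\ge a\|s^k\|^2$. If $\|s^k\|\le\eta\delta$, then $t_k=1$ and
\begin{gather}
c_i(x^k)-c_i(x^{k+1})\ge\rho_i(x^k)^\top|s^k|+a\|s^k\|^2\quad\text{for all }i\in[m],\label{R1}\\
0<\mu\|s^k\|\le d(x^k)\le L\|s^k\|.\label{R2}
\end{gather}
\end{lemma}

\begin{proof}
Write $x=x^k$ and $v=v(x^k)$. Let $t\in(0,1]$ satisfy $t\|v\|\le\delta$. For $y$ on the segment $[x,x+tv]$, \eqref{osc} and Lemma \ref{lem:dir}(ii) give
\begin{equation}\label{taylor}
t\,h_i(x,v)+\tfrac{t^2}2Q_i(y,v)\le t\,\overline g^i_x(v)+\tfrac t2(1-\sigma)\mu\|v\|^2\le\sigma t\,\xi_k.
\end{equation}
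By Taylor's theorem, each of the three numbers
\[
\underline G_i(x+tv)-\underline G_i(x),\qquad \overline G_i(x+tv)-\overline G_i(x),\qquad c_i(x+tv)-c_i(x)+t\rho_i(x)^\top|v|
\]
is at most the left side of \eqref{taylor} for a suitable $y$. Hence, $t$ is acceptable, and Step 3 terminates. Averaging \eqref{armijo} over the two boundary functions gives $c_i(x^k)-c_i(x^{k+1})\ge\sigma t_k|\xi_k|\ge a\|s^k\|^2$.

If $t_k<1$, then $t_k/\eta$ was rejected, so $\|s^k\|>\eta\delta$. Thus, $\|s^k\|\le\eta\delta$ forces $t_k=1$. In this case, the bound on the third number gives \eqref{R1}, and Lemma \ref{lem:dir}(ii) gives \eqref{R2}.
\end{proof}

\begin{remark}\label{rem:unit}
If $U$ is convex and every $Q_i(x,\cdot)$ is independent of $x$, the same Taylor expansion shows that $t=1$ is acceptable whenever $x+v(x)\in U$.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

In this section, we first bound the length of a finite string of iterates. We then derive convergence of the whole sequence and its rates. When speaking of the sequence $\{x^k\}$, we omit the stopping test and assume that $\xi_k<0$ for all $k$. Otherwise, a Pareto critical point is reached in finitely many steps.

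\subsection{A Length Estimate}

Fix a closed ball $\mathcal B\subseteq S_{2\delta}$. We call $x^p,\dots,x^q\in\mathcal B$ a \emph{regular string} if \eqref{R1} and \eqref{R2} hold for $p\le k<q$. In this subsection, $K$ denotes a positive constant that depends only on $n,m,\mu,L,a$ and may change from one occurrence to the next.

By \eqref{R1}, motion in the $r$-th coordinate must be paid for by a decrease of the objectives. We measure the effective price by
\[
\theta_r(x):=\max\Big\{d(x),\ \max_{\lambda\in\Lambda}\big(\rho_{\lambda,r}(x)-d_\lambda(x)\big)\Big\},\qquad r\in[n].
\]
The term $-d_\lambda$ discounts the combinations of objectives that are far from critical.

\begin{lemma}\label{lem:theta}
Let $r\in[n]$ and $x\in\mathcal B$.
\begin{enumerate}
\item[(i)] The function $\theta_r$ is $3L$-Lipschitz on $\mathcal B$, and $d\le\theta_r\le d+\sum_i\rho_{i,r}$.
\item[(ii)] For all $\lambda\in\Lambda$, we have $|\partial_rc_\lambda(x)|\le\rho_{\lambda,r}(x)+d_\lambda(x)\le\theta_r(x)+2d_\lambda(x)$.
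\item[(iii)] There is a $\lambda\in\Lambda$ with $d_\lambda(x)\le2\theta_r(x)$ and $\theta_r(x)\le\rho_{\lambda,r}(x)+d(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (i) and (ii) follow from the definitions. For (iii), we omit the argument $x$ and choose $\lambda^0$ with $d_{\lambda^0}=d$. If $\theta_r=d$, take $\lambda=\lambda^0$. Otherwise, $\theta_r=\rho_{\lambda^*,r}-d_{\lambda^*}>0$ for some $\lambda^*\in\Lambda$. Put $\alpha:=\theta_r/\rho_{\lambda^*,r}\in(0,1]$ and $\lambda:=\alpha\lambda^*+(1-\alpha)\lambda^0$. Then, $\rho_{\lambda,r}\ge\theta_r$, and convexity gives $d_\lambda\le\alpha d_{\lambda^*}+d\le\alpha\rho_{\lambda^*,r}+d\le2\theta_r$.
\end{proof}

For $N\subseteq[n]$, define
\[
e_N^k:=\sum_{r\in N}\theta_r(x^k)|s_r^k|,\qquad E_N(p,q):=\sum_{k=p}^{q-1}e_N^k,\qquad V_N(p,q):=\sum_{k=p}^{q-1}\sum_{r\notin N}|s^k_r|.
\]
Thus, $E_N$ is the weighted motion inside $N$, and $V_N$ is the motion outside $N$. For nonempty $N$, put $\theta_N:=\max_{r\in N}\theta_r$. On a regular string, $\theta_r(x^k)>0$ for $p\le k<q$ by \eqref{R2}. Moreover, Lemma \ref{lem:theta}(i), \eqref{R1}, and \eqref{R2} give
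\begin{equation}\label{Efull}
E_{[n]}(p,q)\le K\big(\Phi(x^p)-\Phi(x^q)\big).
\end{equation}
The next lemma bounds $E_N$ at the scale of $\theta_N$, however large the gradients outside $N$ may be.

\begin{lemma}\label{lem:energy}
Consider a regular string and a nonempty $N\subseteq[n]$, and put $R:=\theta_N(x^p)+V_N(p,q)$. Then,
\[
\max_{p\le k\le q}\theta_N(x^k)\le KR\qquad\text{and}\qquad E_N(p,q)\le KR^2.
\]
\end{lemma}

\begin{proof}
We may assume $p<q$. Let $D:=\max_{p\le k\le q}\|x^k-x^p\|$. Fix $\lambda\in\Lambda$ and put $b:=d_\lambda(x^p)$. For $p\le l\le q$, \eqref{R1} and the strong convexity of $c_\lambda$ on $\mathcal B$ give
\[
\sum_{k=p}^{l-1}\Big(\rho_\lambda(x^k)^\top|s^k|+a\|s^k\|^2\Big)\le c_\lambda(x^p)-c_\lambda(x^l)\le\sum_{r=1}^n|\partial_rc_\lambda(x^p)|\,|x^l_r-x^p_r|-\tfrac\mu2\|x^l-x^p\|^2.
\]
By Lemma \ref{lem:theta}(ii), a term of the last sum with $r\in N$ is at most $(R+2b)D$. A term with $r\notin N$ is at most
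\[
\big(\rho_{\lambda,r}(x^p)+b\big)\sum_{k=p}^{l-1}|s_r^k|\le\sum_{k=p}^{l-1}\big(\rho_{\lambda,r}(x^k)+LD+b\big)|s_r^k|.
\]
The terms $\rho_{\lambda,r}(x^k)|s^k_r|$ with $r\notin N$ now cancel on the two sides, and we get
\begin{equation}\label{cancel}
\tfrac\mu2\|x^l-x^p\|^2+\sum_{k=p}^{l-1}\Big(\sum_{r\in N}\rho_{\lambda,r}(x^k)|s^k_r|+a\|s^k\|^2\Big)\le n(R+2b)D+(LD+b)R.
\end{equation}
First choose $\lambda$ with $b=d(x^p)\le R$. Maximizing over $l$ gives $\frac\mu2D^2\le(3n+L)RD+R^2$, so $D\le KR$. Since $\theta_N$ is $3L$-Lipschitz, the first assertion follows.

For $p\le k<q$ and $r\in N$, let $\lambda^{k,r}$ be given by Lemma \ref{lem:theta}(iii) at $x^k$. Then,
\[
d_{\lambda^{k,r}}(x^p)\le2\theta_r(x^k)+2LD\le KR.
\]
For each $i\in[m]$, select among these finitely many vectors one with the largest $i$-th component. Let $\bar\lambda$ be the average of the $m$ selected vectors. By convexity, $d_{\bar\lambda}(x^p)\le KR$. Also, $\lambda^{k,r}\le m\bar\lambda$ componentwise for all $k$ and $r$. Hence, by Lemma \ref{lem:theta}(iii) and \eqref{R2},
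\[
e_N^k\le m\sum_{r\in N}\rho_{\bar\lambda,r}(x^k)|s_r^k|+nL\|s^k\|^2.
\]
Summing over $k$ and applying \eqref{cancel} with $\lambda=\bar\lambda$ and $l=q$, we obtain $E_N(p,q)\le KR^2$.
\end{proof}

\begin{lemma}\label{lem:norm}
For every regular string and every nonempty $N\subseteq[n]$,
\[
\sum_{k=p}^{q-1}\frac{e_N^k}{\theta_N(x^k)}\le K\Big(\min\big\{\theta_N(x^p),\sqrt{E_N(p,q)}\big\}+V_N(p,q)\Big).
\]
\end{lemma}

\begin{proof}
Assume $p<q$. We define $p=p_0<p_1<\dots<p_J=q$ recursively. Given $p_j<q$, put $\tau_j:=\theta_N(x^{p_j})>0$, and let $p_{j+1}$ be the first $l>p_j$ such that
\[
\theta_N(x^l)\le\tau_j/2,\qquad\text{or}\qquad V_N(p_j,l)\ge\tau_j,\qquad\text{or}\qquad l=q.
\]
For $p_j\le k<p_{j+1}$, we have $\theta_N(x^k)>\tau_j/2$ and $V_N(p_j,k)<\tau_j$. So, Lemma \ref{lem:energy} gives $\theta_N(x^k)\le K\tau_j$, and \eqref{R2} gives $\|s^k\|\le\theta_N(x^k)/\mu\le K\tau_j$. Using these bounds for $k=p_{j+1}-1$, we find
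\[
V_N(p_j,p_{j+1})\le K\tau_j\qquad\text{and}\qquad\theta_N(x^{p_{j+1}})\le K\tau_j.
\]
By Lemma \ref{lem:energy} again, $E_N(p_j,p_{j+1})\le K\tau_j^2$. Therefore, the $j$-th block contributes at most $K\tau_j$ to the sum in the statement.

If $j+1<J$, then one of the first two conditions ends the block. In both cases, $\tau_{j+1}\le\tau_j/2+KV_N(p_j,p_{j+1})$. Summing gives $\sum_{j<J}\tau_j\le2\tau_0+KV_N(p,q)$. This proves the bound with $\theta_N(x^p)$.

Now put $A:=\sqrt{E_N(p,q)}$. There is nothing to prove if $A=0$. Otherwise, let $l$ be the first index in $[p,q)$ with $\theta_N(x^l)\le A$, and let $l=q$ if there is none. The terms with $k<l$ add up to at most $E_N(p,q)/A=A$. By the bound just proved, the remaining terms add up to at most $K(A+V_N(p,q))$.
\end{proof}

Lemma \ref{lem:norm} controls the motion of the coordinate whose $\theta_r$ is currently the largest. We next pass this control down to all coordinates, allowing their order to change arbitrarily often.

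\begin{proposition}\label{prop:length}
There are constants $K_0,K_1>0$, depending only on $n,m,\mu,L,a$, such that every regular string satisfies
\begin{align}
\sum_{k=p}^{q-1}\|s^k\|&\le K_0\sqrt{\Phi(x^p)-\Phi(x^q)},\label{len1}\\
\sum_{k=p}^{q-1}\|s^k\|&\le K_1\big(\theta_M(x^p)+V_M(p,q)\big)\quad\text{for every nonempty }M\subseteq[n].\label{len2}
\end{align}
\end{proposition}

\begin{proof}
Assume $p<q$. Fix a nonempty $M\subseteq[n]$ with $\nu$ elements, and put $A:=\sqrt{E_M(p,q)}$. We will prove
\begin{equation}\label{len0}
\sum_{k=p}^{q-1}\|s^k\|_1\le K\big(A+V_M(p,q)\big).
\end{equation}
For $M=[n]$, this gives \eqref{len1} by \eqref{Efull}. For general $M$, it gives \eqref{len2} by Lemma \ref{lem:energy}.

Let $\theta^k_{(1)}\le\dots\le\theta^k_{(\nu)}$ be the numbers $\theta_r(x^k)$, $r\in M$, in increasing order. Define
\[
T_j:=\sum_{k=p}^{q-1}\Bigg(\sum_{r\notin M}|s^k_r|+\sum_{r\in M}\min\bigg\{1,\frac{\theta_r(x^k)}{\theta^k_{(j)}}\bigg\}|s_r^k|\Bigg),\qquad j\in[\nu].
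\]
Then, $T_1$ is the left side of \eqref{len0}, and $T_j\le T_1$. Lemma \ref{lem:norm} gives $T_\nu\le K(A+V_M(p,q))$. We claim that
\begin{equation}\label{interp}
T_j\le K\big(\gamma T_1+\gamma^{-1}T_{j+1}+A\big)\quad\text{for all }1\le j<\nu\text{ and }0<\gamma\le\tfrac14.
\end{equation}

Call $k$ a \emph{gap index} if $\theta^k_{(j)}\le\gamma\theta^k_{(j+1)}$. The other indices contribute at most $\gamma^{-1}T_{j+1}$ to $T_j$. We cover the gap indices by disjoint windows $[p',q')$, chosen successively as follows. Let $p'$ be the first gap index not yet covered, and put $H:=\theta^{p'}_{(j+1)}$. Let $q'$ be the first index in $(p',q]$ such that
\begin{equation}\label{window}
\sum_{k=p'}^{q'-1}\|s^k\|_1\ge\frac H{12L},
\end{equation}
and let $q'=q$ if there is none.

Consider one window. The set $N:=\{r\in M:\theta_r(x^{p'})\le\gamma H\}$ has exactly $j$ elements. For $p'\le k<q'$, we have $\|x^k-x^{p'}\|<H/(12L)$. By Lemma \ref{lem:theta}(i), it follows that
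\[
\theta_r(x^k)<H/2\ \text{ for }r\in N,\qquad\theta_r(x^k)>3H/4\ \text{ for }r\in M\setminus N.
\]
Thus, throughout the window, $\theta^k_{(j)}=\theta_N(x^k)$, and every coordinate outside $N$ has weight $1$ in both $T_j$ and $T_{j+1}$. So, the window contributes at least $V_N(p',q')$ to $T_{j+1}$. By Lemma \ref{lem:norm} and $E_N(p',q')\le A^2$, its contribution to $T_j$ is
\[
\sum_{k=p'}^{q'-1}\frac{e_N^k}{\theta_N(x^k)}+V_N(p',q')\le K\big(\min\{\gamma H,A\}+V_N(p',q')\big).
\]
We add these inequalities over all windows. The terms $V_N(p',q')$ add up to at most $T_{j+1}$. Every window except possibly the last satisfies \eqref{window}, so the corresponding terms $\gamma H$ add up to at most $12L\gamma T_1$. For the last window, we use the bound $A$. This proves \eqref{interp}.

Finally, put $y_j:=(T_j+A)/(T_1+A)\in(0,1]$. Taking $\gamma=\frac14\sqrt{y_{j+1}}$ in \eqref{interp} gives $y_j\le K\sqrt{y_{j+1}}$, with one constant $K\ge1$ for all $j$. Since $y_1=1$, induction gives $y_\nu\ge K^{2-2^\nu}$. Hence, $T_1\le K^{2^n}(T_\nu+A)$, and \eqref{len0} follows.
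\end{proof}

\subsection{Convergence of the Whole Sequence}

We now prove the main result. Let $\ell_k:=\sum_{l\ge k}\|x^{l+1}-x^l\|$ denote the remaining length.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let the sequence $\{x^k\}$ generated by Algorithm \ref{alg} have an accumulation point $\bar x\in U$. Then, the following assertions hold.
\begin{enumerate}
\item[(i)] The whole sequence converges to $\bar x$, which is Pareto critical. Moreover, $t_k=1$ for all large $k$, and
\[
\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty,\qquad\sum_{k=0}^\infty\sqrt{|\xi_k|}<\infty.
\]
\item[(ii)] There is a $\Gamma>0$ such that $\|x^k-\bar x\|\le\ell_k\le\Gamma\|x^k-\bar x\|$ for all large $k$.
\item[(iii)] The number of indices with $|\xi_k|\ge\epsilon$ is $o(\epsilon^{-1/2})$ as $\epsilon\to0$. In particular, the algorithm stops after $o(\epsilon^{-1/2})$ iterations.
\end{enumerate}
Further, suppose that $L_0:=\{x\in U:G_i(x)\preceq G_i(x^0)\text{ for all }i\}$ is compact (for $U=\R^n$, this means bounded). Then, such an accumulation point exists, and there is a $\Gamma_0$ such that every run started in $L_0$ stops within $\Gamma_0\,\epsilon^{-1/2}$ iterations, for every $\epsilon>0$.
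\end{theorem}

\begin{proof}
Let $S\subset U$ be compact, with constants as in Section \ref{sec:newton}, and put $\Delta:=\min\{a\eta^2\delta^2,\delta^2/K_0^2\}$. The values $\Phi(x^k)$ decrease by \eqref{armijo}. We first show the following trapping property.
\begin{quote}
$(\ast)$ If $p\le q$, $x^p\in S$, and $\Phi(x^p)-\Phi(x^q)\le\Delta$, then $x^p,\dots,x^q$ is a regular string in the closed ball $\mathcal B$ with center $x^p$ and radius $2\delta$. Its length is at most $\delta$, and $t_k=1$ for $p\le k<q$.
\end{quote}
Indeed, suppose that the conclusion holds for $x^p,\dots,x^l$, where $p\le l<q$. Then, $\|x^l-x^p\|\le\delta$, so $x^l\in S_\delta$. Lemma \ref{lem:step} gives $a\|s^l\|^2\le\Delta$, and thus $\|s^l\|\le\eta\delta$. Therefore, $x^{l+1}\in\mathcal B$, $t_l=1$, and \eqref{R1} and \eqref{R2} hold for $k=l$. By \eqref{len1}, the extended string has length at most $K_0\sqrt\Delta\le\delta$. So, $(\ast)$ follows by induction.

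To prove (i), let $S\subset U$ be a closed ball centered at $\bar x$. By monotonicity and continuity, $\Phi(x^k)\downarrow\Phi(\bar x)$. Choose $p$ with $x^p\in S$ and $\Phi(x^p)-\Phi(\bar x)\le\Delta$. Then, $(\ast)$ applies for every $q\ge p$. Hence, $\ell_p\le\delta$, and $t_k=1$ for $k\ge p$. The sequence is Cauchy, so it converges to $\bar x$. By \eqref{R2}, $d(\bar x)=\lim_kd(x^k)=0$. By Lemma \ref{lem:dir}(ii), $\sqrt{|\xi_k|}\le\sqrt{L/2}\,\|s^k\|$ for $k\ge p$, so these numbers are summable.

To prove (ii), put $M:=\{r\in[n]:\theta_r(\bar x)=0\}$. There is a $\tau>0$ such that $\theta_r(x^l)\ge\tau$ for all $r\notin M$ and all large $l$. By \eqref{Efull}, for large $k$ and uniformly in $q>k$,
\[
V_M(k,q)\le\tau^{-1}E_{[n]}(k,q)\le K\tau^{-1}\big(\Phi(x^k)-\Phi(\bar x)\big)=O(\|x^k-\bar x\|).
\]
If $M$ is empty, this already bounds $\ell_k$. Otherwise, $\theta_M(x^k)\le3L\|x^k-\bar x\|$, and we let $q\to\infty$ in \eqref{len2}. The lower bound in (ii) is the triangle inequality.

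To prove (iii), note that
\begin{equation}\label{count}
\sqrt\epsilon\ \#\{k:|\xi_k|\ge\epsilon\}\le\sum_k\min\big\{\sqrt\epsilon,\sqrt{|\xi_k|}\big\}.
\end{equation}
The right side tends to $0$ by (i) and dominated convergence.

Finally, let $S=L_0$ be compact. A run started in $L_0$ stays there, so it has an accumulation point in $U$. Cover $\Phi(L_0)$ by $J$ disjoint intervals of length at most $\Delta$. In any finite part of the run, the indices with $\Phi(x^k)$ in a given interval are consecutive, say $p,\dots,q$. By $(\ast)$ and Lemma \ref{lem:dir}(ii),
\[
\sum_{k=p}^q\sqrt{|\xi_k|}\le\sqrt{L/2}\,\Big(\delta+\mu^{-1}\max_{L_0}d\Big).
\]
By \eqref{count}, we may take $\Gamma_0$ to be $J$ times the right side.
\end{proof}

\subsection{Rate of Convergence}

We next show that strict positive definiteness at the limit alone gives a linear rate. The condition $\beta<1$ plays a role similar to the Lipschitz bound below $1$ for state-dependent sweeping processes \cite{KM}.

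\begin{theorem}\label{thm:linear}
In the setting of Theorem \ref{thm:main}, suppose that $\beta(\bar x)<1$. Then, there is a $\zeta\in(0,1)$ such that $\ell_{k+1}\le\zeta\ell_k$ for all large $k$. Consequently, $\|x^k-\bar x\|=O(\zeta^k)$ and $|\xi_k|=O(\zeta^{2k})$, and the algorithm stops after $O(\log(1/\epsilon))$ iterations.
\end{theorem}

\begin{proof}
For $j=(i,\varepsilon)\in[m]\times\{-1,1\}^n$, define
\[
\pi_j(x):=\nabla c_i(x)+\operatorname{diag}(\varepsilon)\nabla w_i(x).
\]
These are the vertices of the gradient boxes, so $P(x)$ is their convex hull. On a small ball around $\bar x$, each $\pi_j$ is differentiable and $L$-Lipschitz. Since $\beta(\bar x)<1$, we can choose the ball and a number $\mu_0>0$ so that the Jacobians satisfy
\begin{equation}\label{mono}
y^\top D\pi_j(x)\,y\ge y^\top C_i(x)y-|y|^\top W_i(x)|y|\ge\mu_0\|y\|^2
\end{equation}
for all $j$, all $x$ in the ball, and all $y\in\R^n$.

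Let $k$ be large, and put $y:=\bar x-x^k$. We have $y\ne0$ because $d(x^k)>0=d(\bar x)$. For every $l$, we have $\pi_j(x^l)^\top s^l\le h_i(x^l,s^l)\le0$. Hence, by Theorem \ref{thm:main}(ii),
\begin{equation}\label{vertex}
\pi_j(\bar x)^\top y\le\sum_{l\ge k}\big(\pi_j(\bar x)-\pi_j(x^l)\big)^\top s^l\le L\ell_k^2\le L\Gamma^2\|y\|^2\quad\text{for all }j.
\end{equation}
Choose convex weights $\alpha_j$ with $\|\sum_j\alpha_j\pi_j(x^k)\|=d(x^k)$, and put $z:=\sum_j\alpha_j\pi_j(\bar x)$. Then,
\[
\|z\|\le d(x^k)+L\|y\|\le3L\|y\|.
\]
We now use a standard polyhedral argument of Hoffman type \cite{Hoffman}. By Carath\'eodory's theorem for cones, $z$ is a nonnegative combination of a linearly independent subfamily of $\{\pi_j(\bar x)\}$. There are only finitely many such subfamilies. So, the sum of the coefficients is at most $B\|z\|$, where $B$ does not depend on $k$. With \eqref{vertex}, this gives $z^\top y\le3BL^2\Gamma^2\|y\|^3$. By \eqref{mono} and the mean value theorem,
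\[
\mu_0\|y\|^2\le\sum_j\alpha_j\big(\pi_j(\bar x)-\pi_j(x^k)\big)^\top y\le3BL^2\Gamma^2\|y\|^3+d(x^k)\|y\|.
\]
Since $y\to0$, we get $\|y\|\le2d(x^k)/\mu_0$ for all large $k$. Therefore, by \eqref{R2},
\[
\ell_k\le\Gamma\|y\|\le\frac{2\Gamma L}{\mu_0}\|s^k\|=\frac{2\Gamma L}{\mu_0}(\ell_k-\ell_{k+1}).
\]
This proves the first assertion. The others follow from $\|x^k-\bar x\|\le\ell_k$ and $|\xi_k|\le\frac L2\ell_k^2$.
\end{proof}

To obtain an explicit factor, we define
\[
\kappa(x):=\max_{i\in[m]}\ \max_{u,v\ne0}\ \frac{2\,|u|^\top W_i(x)|v|}{\sqrt{Q_i(x,u)\,Q_i(x,v)}}.
\]

\begin{theorem}\label{thm:factor}
In the setting of Theorem \ref{thm:main}, the following assertions hold.
\begin{enumerate}
\item[(i)] We have $\limsup_{k\to\infty}\sqrt{|\xi_{k+1}|/|\xi_k|}\le\kappa(\bar x)$. If all $W_i(\bar x)$ are positive semidefinite, for instance diagonal, then $\kappa(\bar x)=2\beta(\bar x)/(1+\beta(\bar x))$.
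\item[(ii)] If $W_i(\bar x)=0$ for all $i$, then $x^k\to\bar x$ Q-superlinearly. If, in addition, all $C_i$ and $W_i$ are Lipschitz near $\bar x$, then the convergence is Q-quadratic.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k$ be large, so that $t_k=1$. Write $x=x^k$, $v=v(x)$, $x^+=x+v$, and $u=v(x^+)$. Put $\bar C_i:=C_i(\bar x)$, $\bar W_i:=W_i(\bar x)$, and
\[
\omega_k:=\max_{i\in[m]}\ \max_{y\in[x,x^+]}\big(\|C_i(y)-\bar C_i\|+\|W_i(y)-\bar W_i\|\big),\qquad\kappa_k:=\kappa(\bar x)+\big(\kappa(\bar x)+3\big)\frac{\omega_k}\mu.
\]
Then, $\omega_k\to0$. We have $\rho_i(x^+)\ge\rho_i(x)-|\nabla w_i(x^+)-\nabla w_i(x)|$ componentwise. Choose $\tilde u$ with $|\tilde u|=|u|$ whose signs agree with those of $\nabla w_i(x^+)-\nabla w_i(x)$. The mean value theorem, applied to $u^\top\nabla c_i$ and to $\tilde u^\top\nabla w_i$, gives for every $i$
\[
h_i(x^+,u)\ge h_i(x,u)+u^\top\bar C_iv-|u|^\top\bar W_i|v|-2\omega_k\|u\|\|v\|.
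\]
Fix $\alpha>\kappa_k^2$. Lemma \ref{lem:dir}(i), applied to $u/\alpha$, gives an index $i$ such that
\[
h_i(x,u)+u^\top\bar C_iv+|u|^\top\bar W_i|v|+\omega_k\|u\|\|v\|\ge\alpha\xi_k+\tfrac\alpha2Q_i(x,v).
\]
Since $\xi_{k+1}\ge h_i(x^+,u)+\frac12Q_i(x^+,u)$, these two inequalities imply
\[
\xi_{k+1}\ge\alpha\xi_k+\tfrac\alpha2Q_i(x,v)+\tfrac12Q_i(x^+,u)-\Big[2|u|^\top\bar W_i|v|+3\omega_k\|u\|\|v\|\Big].
\]
For $y\in\{x,x^+\}$, we have $Q_i(\bar x,\cdot)\le(1+\omega_k/\mu)Q_i(y,\cdot)$ and $\mu\|\cdot\|^2\le Q_i(y,\cdot)$. Hence, the bracket is at most
\[
\kappa_k\sqrt{Q_i(x,v)\,Q_i(x^+,u)}\le\tfrac\alpha2Q_i(x,v)+\tfrac12Q_i(x^+,u).
\]
Therefore, $\xi_{k+1}\ge\alpha\xi_k$. Letting $\alpha\downarrow\kappa_k^2$, we obtain
\begin{equation}\label{onestep}
|\xi_{k+1}|\le\kappa_k^2\,|\xi_k|.
\end{equation}
This proves the first part of (i). For the second part, observe that the maximum of $|v|^\top\bar W_i|v|/Q_i(\bar x,v)$ over $i$ and $v\ne0$ is $\beta(\bar x)/(1+\beta(\bar x))$. If the $\bar W_i$ are positive semidefinite, the Cauchy--Schwarz inequality shows that the maximum defining $\kappa(\bar x)$ is attained with $u=v$. This gives the formula.

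To prove (ii), note that $\kappa(\bar x)=0$, so $\kappa_k=3\omega_k/\mu\le\frac12$ for large $k$. By \eqref{onestep} and Lemma \ref{lem:dir}(ii),
\[
\|x^{k+1}-\bar x\|\le\sqrt{2/\mu}\sum_{l>k}\sqrt{|\xi_l|}\le2\sqrt{2/\mu}\ \kappa_k\sqrt{|\xi_k|}.
\]
Also, $\sqrt{|\xi_k|}=O(d(x^k))=O(\|x^k-\bar x\|)$. Thus, $\|x^{k+1}-\bar x\|=O(\omega_k\|x^k-\bar x\|)$, which is Q-superlinear convergence. In the Lipschitz case, we then have $\omega_k=O(\|x^k-\bar x\|)$, and the convergence is Q-quadratic.
\end{proof}

\begin{remark}
For real-valued objectives, $w_i\equiv0$, and item (ii) recovers the rates of \cite{FGS}. In general, it places no restriction on the widths of the values or of the gradients.
\end{remark}

\section{Examples and Sharpness}\label{sec:ex}

In this section, we test the theorems on problems that can be analyzed exactly. The first one is the principal test problem of \cite{MGK}.

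\begin{example}[I-BK1]\label{ex:BK1}
Let $U=\R^2$ and
\begin{align*}
G_1(x)&=[0.1,0.2]\odot x_1^2\oplus[0.1,0.3]\odot x_2^2,\\
G_2(x)&=[0.1,0.3]\odot(x_1-5)^2\oplus[0.1,0.5]\odot(x_2-5)^2.
\end{align*}
The matrices $C_i$ and $W_i$ are constant and diagonal, with $\beta=2/3$ and $\kappa=4/5$. All step lengths equal $1$ by Remark \ref{rem:unit}, so the proof of \eqref{onestep} applies to every $k$ with $\omega_k=0$. Hence, $|\xi_{k+1}|\le0.64\,|\xi_k|$ for all $k$ and every initial point. The largest ratio in the run reported in \cite[Table 1]{MGK} is about $0.60$.

This problem also shows that a Pareto critical point need not be weakly Pareto optimal, contrary to \cite[Proposition 2.1]{MGK}. At $x=(3,2)^\top$, the gradient boxes are $[0.6,1.2]\times[0.4,1.2]$ and $[-1.2,-0.4]\times[-3,-0.6]$. Their interiors contain $(1,1)^\top$ and $(-1,-1)^\top$, respectively, so $x$ is Pareto critical. However, the gradients of the four boundary functions are
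\[
(0.6,0.4)^\top,\quad(1.2,1.2)^\top,\quad(-0.4,-0.6)^\top,\quad(-1.2,-3)^\top,
\]
and each has a negative inner product with $(-5,4)^\top$. Thus, uniqueness of the accumulation point cannot be deduced from Pareto optimality and strict convexity, as it can for real-valued objectives.
\end{example}

\begin{example}[The factor is attained]\label{ex:linear}
Let $n=m=1$, $U=\R$, $0<\beta<1$, and
\[
G(x)=\Big[\tfrac{1-\beta}2x^2-\tfrac\beta2,\ \ \tfrac{1+\beta}2x^2+2\beta x+\tfrac\beta2\Big].
\]
The width of $G(x)$ is $\beta(x+1)^2\ge0$, and $\nabla^2_{gH}G=[1-\beta,1+\beta]$. For $x\ge0$, we have $\nabla_{gH}G(x)=[(1-\beta)x,\ (1+\beta)x+2\beta]$, so $v(x)=-\frac{1-\beta}{1+\beta}x$. By Remark \ref{rem:unit}, every $x^0>0$ gives
\[
x^k=\Big(\frac{2\beta}{1+\beta}\Big)^kx^0.
\]
Since $|\xi_k|$ is proportional to $(x^k)^2$, equality holds in Theorem \ref{thm:factor}(i). Hence, an arbitrarily small width of the Hessian can destroy superlinear convergence. At the limit, $\nabla_{gH}G(0)\odot(-1)=[-2\beta,0]\prec\mathbf0$, which explains Remark \ref{rem:crit}.
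\end{example}

The last result shows that Theorem \ref{thm:main} is optimal, and that $\beta(\bar x)<1$ cannot be relaxed to $\beta(\bar x)\le1$ in Theorem \ref{thm:linear}.

\begin{theorem}\label{thm:slow}
Let $\{b_k\}_{k\ge0}$ be nonnegative, nonincreasing, and summable. There are an IVM $G$ on $U=(-4,4)^2$ and a point $x^0\in U$ with the following properties. The boundary functions are $C^\infty$ and strongly convex, \eqref{PD} holds, and $L_0$ is compact. For all $\sigma,\eta\in(0,1)$, the iterates of Algorithm \ref{alg} with $m=1$ converge to $\bar x=0$, and
\[
\sqrt{|\xi_k|}\ge b_k\qquad\text{and}\qquad\|x^k-\bar x\|\ge\sum_{l\ge k}b_l\qquad\text{for all large }k.
\]
\end{theorem}

\begin{proof}
We first show that the Newton method can reproduce gradient descent on a degenerate convex function. Let $\varphi$ be smooth on $(-4,4)$, with $\varphi(0)=\varphi'(0)=0$ and $0\le\varphi''\le1$. Define
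\begin{align*}
\underline G(x)&:=\tfrac12(x_1-x_2)^2+\varphi(x_1)+\tfrac12(x_2+1)^2,\\
\overline G(x)&:=\tfrac12(x_1-x_2)^2+\tfrac12(x_1+1)^2+\varphi(x_2)+21.
\end{align*}
Since $0\le\varphi(z)\le z^2/2$, we have $\underline G<\overline G$ on $U$. The eigenvalues of both Hessians are at least $(3-\sqrt5)/2$. Moreover,
\[
v^\top\odot\nabla^2_{gH}G(x)\odot v=\Big[(v_1-v_2)^2+\varphi''(x_1)v_1^2+\varphi''(x_2)v_2^2,\ \ (v_1-v_2)^2+\|v\|^2\Big],
\]
so \eqref{PD} holds. Take $x^0=(z_0,z_0)^\top$ with $0<z_0\le1$. On $L_0$, both $|x_1+1|$ and $|x_2+1|$ are at most $\sqrt5$. Hence, $L_0$ is compact.

At $x=(z,z)^\top$ with $0<z\le1$, both components of the $gH$-gradient equal $[\varphi'(z),z+1]$. Therefore,
\[
\overline g_x(v)\ge\varphi'(z)(v_1+v_2)+\tfrac12\|v\|^2.
\]
Equality holds at $v=-\varphi'(z)(1,1)^\top$, which is the unique minimizer of the right side. So, this vector is the Newton direction. The unit step is accepted by Remark \ref{rem:unit}. If $0<\varphi'(z)\le z/2$ on $(0,1]$, we conclude that $x^k=(z_k,z_k)^\top$, where
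\begin{equation}\label{gd}
z_{k+1}=z_k-\varphi'(z_k),\qquad\sqrt{|\xi_k|}=\varphi'(z_k),\qquad z_k\downarrow0.
\end{equation}

It remains to choose $\varphi$. For $j\ge1$, put
\[
n_j:=\#\{k:b_k>2^{-j}\},\qquad l_j:=j^{-2}+2^{-j}(n_{j+2}+2),\qquad y_j:=\sum_{i\ge j}l_i.
\]
Since $\sum_j2^{-j}n_j\le2\sum_kb_k$, the numbers $y_j$ are finite and decrease to $0$. Fix $J$ with $y_J\le1$, and put $z_0:=y_J$. Let $\chi\in C^\infty(\R)$ vanish on $(-\infty,0]$, equal $1$ on $[1,\infty)$, and satisfy $0\le\chi'\le2$. Define $\varphi$ by $\varphi(0)=0$ and
\[
\varphi'(z):=\sum_{j\ge J}2^{-j-1}\chi\Big(\frac{z-y_{j+1}}{l_j}\Big).
\]
As $l_j\ge j^{-2}$, this series and all its termwise derivatives converge uniformly, so $\varphi\in C^\infty$. We have $\varphi'(0)=0$ and $\varphi'(y_j)=2^{-j}$ for $j\ge J$. On $[y_{j+1},y_j]$, we have $0\le\varphi''\le2^{-j}/l_j\le\frac12$, and $\varphi''=0$ outside $(0,y_J)$. Thus, $0<\varphi'(z)\le z/2$ for $z>0$, and \eqref{gd} applies.

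For all large $k$, there is a $j>J$ with $z_k\in(y_{j+1},y_j]$. The map $z\mapsto z-\varphi'(z)$ is increasing. So, the first iterate not exceeding $y_{j-1}$ is at least $y_{j-1}-2^{1-j}$, and each step from that iterate on is at most $2^{1-j}$. Hence,
\[
l_{j-1}\le y_{j-1}-z_k\le(k+1)2^{1-j}.
\]
By the definition of $l_{j-1}$, this gives $k>n_{j+1}$. Since $\{b_k\}$ is nonincreasing, we get
\[
b_k\le2^{-j-1}=\varphi'(y_{j+1})\le\varphi'(z_k)=\sqrt{|\xi_k|}.
\]
Finally, $\|x^k\|\ge z_k=\sum_{l\ge k}\varphi'(z_l)\ge\sum_{l\ge k}b_l$.
\end{proof}

\begin{remark}
For $b_k=1/((k+2)\log^2(k+2))$, the number of iterations is at least a constant multiple of $\epsilon^{-1/2}/\log^2(1/\epsilon)$ for small $\epsilon$. So, the exponent in Theorem \ref{thm:main}(iii) cannot be lowered. Every sequence tending to zero has a convex majorant that decreases to zero. Taking for $b_k$ its successive decrements shows that $\|x^k-\bar x\|$ can decay arbitrarily slowly. Sublinear convergence occurs even for polynomials: $\varphi(z)=z^4/192$ in \eqref{gd} gives $z_{k+1}^{-2}-z_k^{-2}\to1/24$, and thus $z_k\sim\sqrt{24/k}$.
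\end{remark}

\section{Conclusion and Future Directions}\label{sec:concl}

We have strengthened the convergence theorem of \cite{MGK} from criticality of accumulation points to convergence of the whole sequence with finite length and $o(\epsilon^{-1/2})$ iterations (Theorem \ref{thm:main}). The worst-case local rate is governed by the relative Hessian width $\beta(\bar x)$. For $\beta(\bar x)=0$, it is superlinear, and quadratic if the Hessians are Lipschitz (Theorem \ref{thm:factor}). For $0<\beta(\bar x)<1$, it is linear and in general no better (Theorem \ref{thm:linear} and Example \ref{ex:linear}). For $\beta(\bar x)=1$, it can be arbitrarily slow (Theorem \ref{thm:slow}).

Two quantitative questions remain. Our constants in Proposition \ref{prop:length} grow doubly exponentially with $n$, and we do not know their true dependence on the dimension. Also, when $\beta(\bar x)<1\le\kappa(\bar x)$, we have a linear rate but no explicit factor.

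Since Proposition \ref{prop:length} uses the algorithm only through \eqref{R1} and \eqref{R2}, it may also be useful for quasi-Newton and trust region methods for MIOPs.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531--547.

\bibitem{Adly} S. Adly, Dry-friction inertial dynamics with implicit Hessian-driven damping: finite-time stabilization, shadowing, and proximal discretization, arXiv:2608.22612 (2026).

\bibitem{AA} S. Adly, H. Attouch, Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping, SIAM J. Optim. 30 (2020), 2134--2162.

\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013), 91--129.

\bibitem{Chen} J. Chen, X. Jiang, L. Tang, X. Yang, On the convergence of Newton-type proximal gradient method for multiobjective optimization problems, arXiv:2308.10140 (2023).

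\bibitem{FGS} J. Fliege, L. M. Gra\~na Drummond, B. F. Svaiter, Newton's method for multiobjective optimization, SIAM J. Optim. 20 (2009), 602--626.

\bibitem{FS} J. Fliege, B. F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000), 479--494.

\bibitem{GT} C. S. G\"unt\"urk, N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516 (2019).

\bibitem{Hoffman} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Natl. Bur. Stand. 49 (1952), 263--265.

\bibitem{JS} A. Jayswal, Sunidhi, Proximal gradient method for multiobjective interval valued optimization problem with application in portfolio selection, arXiv:2611.13688 (2026).

\bibitem{KM} M. Kunze, M. D. P. Monteiro Marques, On parabolic quasi-variational inequalities and state-dependent sweeping processes, Topol. Methods Nonlinear Anal. 12 (1998), 179--191.

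\bibitem{MG} T. Mondal, D. Ghosh, Steepest descent method for multiobjective optimization problems of interval-valued maps, Numer. Algorithms (2025).

\bibitem{MGK} T. Mondal, D. Ghosh, D. S. Kim, Newton method for multiobjective optimization problems of interval-valued maps, arXiv:2603.06000 (2026).

\bibitem{CG1} T. Mondal, D. Ghosh, J. Liu, J. Li, Nonlinear conjugate gradient method for multiobjective optimization problems of interval-valued maps, arXiv:2603.05814 (2026).

\bibitem{CG2} T. Mondal, Debdulal Ghosh, Z.-Y. Peng, Y. Zhao, PRP, HS and LS conjugate gradient methods for interval-valued multiobjective optimization problems, arXiv:2604.24605 (2026).

\bibitem{Moore} R. E. Moore, Interval Analysis, Prentice-Hall, Englewood Cliffs, 1966.

\bibitem{Upadhyay} B. B. Upadhyay, R. K. Pandey, S. Liao, Newton's method for interval-valued multiobjective optimization problem, J. Ind. Manag. Optim. 20 (2024), 1633--1661.

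\bibitem{Wang} J. Wang, Y. Hu, C. K. W. Yu, C. Li, X. Yang, Extended Newton methods for multiobjective optimization: majorizing function technique and convergence analysis, SIAM J. Optim. 29 (2019), 2388--2421.

\bibitem{Wu} Y. Wu, Y. Wang, Y. Hu, Global $o(1/k^2)$ merit complexity of regularized Newton methods for convex multiobjective optimization, arXiv:2606.30250 (2026).

\end{thebibliography}

\end{document}
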